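# A Tail Criterion for Simulation-based Dynamic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine which grid densities make the annealed Monte Carlo iteration of Polson and Sorensen (2011) converge. At each step, that iteration estimates $Q$-values by unnormalized importance sampling on $M$ fresh states drawn from a density $q$. We assume bounded nonnegative utility, additive Gaussian shocks in $\mathbb R^k$, and a positive bounded $q$ with a logarithmic moment. As the grid size, inverse temperature and number of steps grow, the iteration converges for every such problem if and only if $M\Pr\{q(X)<1/M\}\to0$, where $X\sim q$. The tails must therefore be light, contrary to the usual advice for importance sampling.

When decisions can aim at any state and utility is bounded away from zero, we find the critical discount factor above which the iterates explode. For Gaussian grids it tends to one in dimension one, to an explicit constant in dimension two, and to zero in higher dimensions. We also study the Polson–Sorensen investment problem with a constant positive wage, continuous saving and risk aversion below one. At their discount factor and volatility, the uniform grid explodes after order $\log M$ steps.

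**Keywords:** Bellman, Dynamic Programming, Importance Sampling, Random Operator, Simulated Annealing, Stochastic Mesh.

## 1 Introduction

We study the choice of grid density in simulation-based dynamic programming. Polson and Sorensen (2011) solve Bellman's equation by iterating a random operator. They draw a fresh grid of states, attach to each state one decision drawn by simulated annealing, and use importance weights to evaluate the next $Q$-function at any state and decision. They use a uniform grid, assume a finite variance at each state-decision pair, and leave other densities for future work. We ask which densities allow this iteration to be continued indefinitely.

The usual advice for importance sampling is to use heavy tails (Geweke, 1989, Hesterberg, 1995). Here the opposite is needed. A grid point in the tail carries a large weight, and the agent can aim at it. The inflated value then enters the next iteration, where it is inflated again. For the problems of Section 2 on $\mathbb R^k$ and regular grid densities, we show that convergence always holds exactly when the expected number of grid points with weight above one tends to zero. For a density proportional to $\exp(-|x|^\alpha)$ this means $\alpha>k$.

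The uniform grid in the investment problem of Polson and Sorensen just fails the criterion. Take a constant positive wage, continuous saving and risk aversion below one. At their parameter values, we show that the iterates eventually grow by an average factor of at least $5.6$ per step, at every temperature. Enlarging the grid postpones this only for order $\log M$ steps. Finite variance at each state-decision pair is therefore not enough when decisions are continuous.

Earlier convergence results avoid this feedback. Rust (1997) normalizes the weights on a compact state space. Haskell et al. (2016), Meunier et al. (2025) and Belomestny (2026) simulate transitions directly. The closest relative is the stochastic mesh of Broadie and Glasserman (2004), who show that it is biased upwards and that a poor density can make its variance grow exponentially with the horizon. Their convergence results, and those of Belomestny et al. (2025) for general decisions, give sufficient conditions at a finite horizon. The exact annealed equation can have several solutions (Asadi and Littman, 2017), but its iterates stay bounded (Song et al., 2019).

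That an optimizer can exploit importance weights is known in off-policy learning as propensity overfitting (Swaminathan and Joachims, 2015). Our tail condition is the condition in the weak law of Feller (1971, Section VII.7), applied to $1/q(X)$. Similar conditions govern weighted kernel density estimates (Giné et al., 2004). The contributions here are the necessary and sufficient criterion for the infinite-horizon annealed iteration, the critical discount factors, and the time to explosion.

Section 2 defines the iteration and the criterion. Section 3 proves convergence and explosion. Section 4 applies the results to Gaussian grids and to the investment problem. Section 5 concludes.

## 2 Bellman Iteration on a Stochastic Grid

The state space is a Borel set $\mathcal S\subseteq\mathbb R^k$. Decision $d$ in state $s$ earns utility $u(s,d)\in[0,\bar u]$, and the discount factor is $\beta\in(0,1)$. The next state is $F(s,d)$ plus a $\mathcal N(0,\sigma^2I_k)$ shock, conditioned to lie in $\mathcal S$. Thus

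$$p(x|s,d)=c(s,d)\,\varphi(x-F(s,d)),\qquad x\in\mathcal S,$$

where $\varphi$ is the shock density. Put $h=\varphi(0)$. We assume that the normalizing constant satisfies $1\le c\le\bar c<\infty$. The functions $u$ and $F$ need only be measurable.

The feasible decisions at $s$ carry a reference probability kernel $\mu(\cdot|s)$. A maximum over decisions means the essential supremum under $\mu(\cdot|s)$, which is the ordinary supremum for continuous functions when $\mu$ has full support. Write $Pf(s,d)=\int f(x)p(x|s,d)\,dx$. The $Q$-values solve

$$Q=u+\beta PV,\qquad V(s)=\max_d Q(s,d),$$

and satisfy $0\le Q\le B$, where $B=\bar u/(1-\beta)$. The norm $\|\cdot\|$ is the supremum over feasible pairs.

### 2.1 Algorithm

Fix a grid size $M$, an inverse temperature $\lambda>0$, and a density $q$ that is positive on $\mathcal S$. Start from $Q_M^{(0)}=0$. At iteration $g$, independently for $i=1,\dots,M$:

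1. Draw $X_i^{(g)}\sim q$ and give it weight $W_i^{(g)}=1/(Mq(X_i^{(g)}))$.
2. Draw $d_i^{(g)}$ with density proportional to $\exp(\lambda Q_M^{(g)}(X_i^{(g)},d))$ with respect to $\mu(\cdot|X_i^{(g)})$.
3. Record the value $Y_i^{(g)}=Q_M^{(g)}(X_i^{(g)},d_i^{(g)})$.

Then set

$$Q_M^{(g+1)}(s,d)=u(s,d)+\beta\sum_{i=1}^M W_i^{(g)}\,p(X_i^{(g)}|s,d)\,Y_i^{(g)}. \tag{1}$$

This is the random operator iteration of Polson and Sorensen (2011, Sections 2.3–2.4), with a general $q$ in place of their uniform density. Each iterate is bounded and nonnegative, so step 2 is well defined.

Dropping the iteration index, write $\mathcal Pf(s,d)=\sum_iW_i\,p(X_i|s,d)f(X_i)$. This is an unbiased estimate of $Pf(s,d)$.

### 2.2 Grid Density: Counting Heavy Points

For $X\sim q$ and $t>0$ define

$$N(t)=t\Pr\{q(X)<1/t\}.$$

Then $N(t)\le t$, and

$$M\Pr\{W_i>y\}=N(My)/y. \tag{2}$$

In particular, $N(M)$ is the expected number of grid points with weight above one. Our criterion is $N(t)\to0$ as $t\to\infty$.

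If $q\propto\exp(-|x|^\alpha)$ on $\mathbb R^k$, then $|X|^\alpha$ is gamma with shape $k/\alpha$, so $N(t)$ has order $(\log t)^{k/\alpha-1}$. For a Student density, $N$ grows like a power of $t$.

## 3 Convergence and Explosion Properties

We first bound the amount by which the random operator can overestimate. We then show that an annealed draw falls only slightly short of any large value that is available.

### 3.1 Properties of the Random Operator

For measurable $f$ with $0\le f\le1$, let $\varepsilon(f)=\|(\mathcal Pf-Pf)^+\|$. The first part of the next lemma uses the Fourier argument of Parzen (1962).

**Lemma 1:** (a) If $(X_i,\omega_i)$, $i\le M$, are i.i.d. in $\mathbb R^k\times\mathbb R$ with $E\omega_1^2<\infty$, then

$$E\sup_{a\in\mathbb R^k}\Big|\sum_i\omega_i\varphi(X_i-a)-M\,E[\omega_1\varphi(X_1-a)]\Big|^2\le h^2M\,E\omega_1^2.$$

(b) For $y>0$,

$$\Pr\{\varepsilon(f)>y\}\le\frac{N(My)}{y}+\frac{2\bar c^2h^2}{y^2}\int_0^yN(Mv)\,dv. \tag{3}$$

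If each grid point is retained independently with probability $\rho$, the same bound holds with $Pf$ replaced by $\rho Pf$ and the right side multiplied by $\rho$.

(c) If $N$ is bounded, then $\sup_ME\,\varepsilon(f)^{1/2}<\infty$. If $N(t)\to0$, then $E\,\varepsilon(f)^{1/2}\to0$ as $M\to\infty$.

**Proof:** We have $\varphi(x)=hE_\vartheta e^{\mathrm i\vartheta\cdot x}$ with $\vartheta\sim\mathcal N(0,\sigma^{-2}I_k)$. The supremum of the absolute value in (a) is therefore at most

$$hE_\vartheta\Big|\sum_i\big(\omega_ie^{\mathrm i\vartheta\cdot X_i}-E[\omega_1e^{\mathrm i\vartheta\cdot X_1}]\big)\Big|.$$

For fixed $\vartheta$ the sum has second moment at most $ME\omega_1^2$. Jensen's inequality gives (a).

For (b), let $\xi_i$ indicate retention and put $\omega_i=\xi_if(X_i)W_i1\{W_i\le y\}$. By (2), some retained point has $W_i>y$ with probability at most $\rho N(My)/y$. Otherwise the operator equals $c\sum_i\omega_i\varphi(X_i-F)$, a sum whose mean is at most $\rho Pf$. Also by (2),

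$$ME\omega_1^2\le\rho\int_0^y2vM\Pr\{W_1>v\}\,dv=2\rho\int_0^yN(Mv)\,dv. \tag{4}$$

Part (a) and Chebyshev's inequality give (b).

If $N$ is bounded, (3) is at most $C/y$, uniformly in $M$. If $N(t)\to0$, then $N$ is bounded and (3) tends to zero for each $y$. Integrating the tail and using dominated convergence gives (c). $\square$

### 3.2 Properties of the Annealed Draws

Condition on everything before iteration $g$ and on the states drawn at iteration $g$. Let $\Lambda_i$ be the conditional distribution function of $Y_i^{(g)}$. Draw $U_i^{(g)}$ uniformly from $[\Lambda_i(Y_i^{(g)}-),\Lambda_i(Y_i^{(g)})]$. Conditionally, these variables are independent and uniform on $(0,1)$. Hence all the $U_i^{(g)}$ are i.i.d. uniform and independent of all the grid states.

**Lemma 2:** If $Q_M^{(g)}(X_i^{(g)},\cdot)\ge H$ on a set of reference measure at least $m>0$, then

$$Y_i^{(g)}\ge H-\frac1\lambda\log^+\frac{1-U_i^{(g)}}{m\,U_i^{(g)}}.$$

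**Proof:** Suppose $Y_i^{(g)}=y<H$ and write $U=U_i^{(g)}$. Decisions with value at most $y$ have unnormalized mass at most $e^{\lambda y}$. The others have mass at least $me^{\lambda H}$. Since $U\le\Lambda_i(y)$,

$$\frac U{1-U}\le\frac{\Lambda_i(y)}{1-\Lambda_i(y)}\le\frac{e^{\lambda(y-H)}}m.$$

Solve for $y$. $\square$

The loss from annealing is thus additive, while the gain from the weights is multiplicative. This leads to a random difference inequality of the type studied by Kesten (1973) and Vervaat (1979).

**Lemma 3:** Let $(A_g,L_g,b_g)$, $g\ge0$, be i.i.d. nonnegative triples such that

- $0<E\log A_0<\infty$ and $E\log^+L_0<\infty$;
- $\Pr\{b_0>0\}>0$, and $\Pr\{A_0>y,\ L_0=0\}>0$ for every $y$.

Suppose that $Z_{g+1}\ge\max\{b_g,\ A_gZ_g-L_g\}$. Then, for $g\ge t\ge1$,

$$A_gZ_g-L_g\ge A_t\cdots A_g\,(b_{t-1}-R_t),\qquad R_t=\sum_{j\ge t}\frac{L_j}{A_t\cdots A_j}. \tag{5}$$

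Moreover, $\liminf_g g^{-1}\log(A_gZ_g-L_g)\ge E\log A_0$ almost surely.

**Proof:** Dividing by $A_t\cdots A_g$ and telescoping gives (5). The series $R_t$ converges almost surely, by the strong law and because $\log^+L_j=o(j)$.

We have $R_t=(L_t+R_{t+1})/A_t$. The quantities $b_{t-1}$, $(A_t,L_t)$ and $R_{t+1}$ are independent, so $\Pr\{b_{t-1}>R_t\}>0$. By ergodicity, almost surely $b_{t-1}>R_t$ for some $t$. Apply the strong law in (5). $\square$

### 3.3 Convergence

**Theorem 1:** Suppose $N(t)\to0$. For every problem of Section 2:

(a) $\displaystyle\sup_{g,\lambda}E\big\|(Q_M^{(g)}-Q)^+\big\|^{1/2}\to0$ as $M\to\infty$.

(b) For every $(s,d)$, $Q_M^{(g)}(s,d)\to Q(s,d)$ in probability as $\min(M,\lambda,g)\to\infty$.

The three parameters may grow at any relative rates, and optimal decisions need not be unique.

**Proof:** Put $e_g=\|(Q_M^{(g)}-Q)^+\|$, so that $e_0=0$. Almost surely $Y_i^{(g)}\le V(X_i^{(g)})+e_g$. Hence (1) gives

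$$e_{g+1}\le B\,\varepsilon^{(g)}(V/B)+\beta\big(1+\varepsilon^{(g)}(1)\big)e_g.$$

The grid at iteration $g$ is independent of $e_g$. Taking square roots and expectations,

$$Ee_{g+1}^{1/2}\le B^{1/2}E\varepsilon(V/B)^{1/2}+\beta^{1/2}\big(1+E\varepsilon(1)^{1/2}\big)Ee_g^{1/2}.$$

By Lemma 1(c), the first term tends to zero and the coefficient in the second tends to $\beta^{1/2}<1$. This proves (a).

For the lower bound, let $Q^{[t]}$ and $V^{[t]}$ be the exact Bellman iterates from zero. We show by induction on $t$ that, for every $(s,d)$,

$$E\big(Q^{[t]}(s,d)-Q_M^{(g)}(s,d)\big)^+\to0 \tag{6}$$

along every sequence with $M,\lambda\to\infty$ and $g\ge t$. The case $t=0$ is trivial.

Assume (6) for $t$, and fix a state $x$ and $\delta>0$. The decisions with $Q^{[t]}(x,d)>V^{[t]}(x)-\delta$ have reference measure $2m$ for some $m>0$. By (6), Fubini's theorem and dominated convergence, with probability tending to one we have $Q_M^{(g)}(x,\cdot)\ge V^{[t]}(x)-2\delta$ on a set of measure at least $m$.

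Let $Y(x)$ be the value drawn when the grid state is $x$. Since $\lambda\to\infty$ and $\delta$ is arbitrary, Lemma 2 and bounded convergence give $E(V^{[t]}(x)-Y(x))^+\to0$. Now

$$E\big(Q^{[t+1]}-Q_M^{(g+1)}\big)^+(s,d)\le E\big|(\mathcal P-P)V^{[t]}(s,d)\big|+\int p(x|s,d)\,E\big(V^{[t]}(x)-Y(x)\big)^+dx.$$

The first term vanishes by the $L^1$ law of large numbers, and the second by dominated convergence. This proves (6). Together with (a) and $\|Q-Q^{[t]}\|\le\beta^tB$, it proves (b). $\square$

### 3.4 Explosion

In this section $\mathcal S=\mathbb R^k$. Call $q$ *regular* if it is positive and bounded and $\int\log(1+|x|)\,q(x)\,dx<\infty$.

Call a problem *fully controlled* if $\inf u>0$ and, for every $s$, the law of $F(s,d)$ under $\mu(\cdot|s)$ dominates a fixed measure $\nu$ that is a positive multiple of a nondegenerate Gaussian law. An example is $F(s,d)=d\in\mathbb R^k$ with Gaussian $\mu$.

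Define the largest total weight and the critical discount factor by

$$T_M=\max_{a\in\mathbb R^k}\sum_iW_i\,\varphi(X_i-a),\qquad\beta_M=\exp(-E\log T_M).$$

For regular $q$ the expectation is finite. Indeed,

$$\frac h{M\sup q}\le h\max_iW_i\le T_M\le h\sum_iW_i, \tag{7}$$

and $\log^+(1/q)\le\log(1/q_0)+q_0/q$ with $q_0(x)=(1+|x|)^{-k-1}$.

**Theorem 2:** Let $q$ be regular and the problem fully controlled. Fix any $M$ and any $\lambda>0$.

(a) If $\beta<\beta_M$, then $\|Q_M^{(g)}\|$ is bounded in probability as $g\to\infty$.

(b) If $\beta>\beta_M$, then almost surely

$$\lim_g\frac1g\log\min_iY_i^{(g)}=\lim_g\frac1g\log\|Q_M^{(g)}\|=\log\frac\beta{\beta_M},$$

and $Q_M^{(g)}(s,d)\to\infty$ in probability for every $(s,d)$.

**Proof:** From (1), $\|Q_M^{(g+1)}\|\le\bar u+\beta T_M^{(g)}\|Q_M^{(g)}\|$. Hence

$$\|Q_M^{(g)}\|\le\bar u\sum_{t=1}^ge^{\Sigma_g-\Sigma_t},\qquad\Sigma_g=\sum_{j<g}\log(\beta T_M^{(j)}).$$

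The sum has the same law as $\sum_{t<g}e^{\Sigma_t}$, which converges almost surely if $\beta<\beta_M$. This proves (a). If $\beta>\beta_M$, then $\sum_te^{-\Sigma_t}<\infty$, which gives the upper bound in (b).

For the lower bound, let $a$ attain $T_M$ and put $\theta_i=W_i\varphi(X_i-a)/T_M$. The first-order condition is $a=\sum_i\theta_iX_i$, so $|a|\le\max_i|X_i|$. By Jensen's inequality,

$$\sum_iW_i\varphi(X_i-a-v)=T_Me^{-|v|^2/2\sigma^2}\sum_i\theta_ie^{v\cdot(X_i-a)/\sigma^2}\ge T_Me^{-|v|^2/2\sigma^2}.$$

Fix $\delta>0$. Let $m_g$ be the smallest $\nu$-measure of a ball of radius $\sigma\sqrt{2\delta}$ whose center has norm at most $\max_i|X_i^{(g)}|$. Put $Z_g=\min_iY_i^{(g)}$ and $A_g=\beta e^{-\delta}T_M^{(g)}$. In every state, $Q_M^{(g+1)}\ge A_gZ_g$ on a set of decisions of measure at least $m_g$. Lemma 2 then gives

$$\min_iY_i^{(g+1)}\ge A_gZ_g-L_g,\qquad L_g=\frac1\lambda\max_i\log^+\frac{1-U_i^{(g+1)}}{m_gU_i^{(g+1)}}. \tag{8}$$

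We apply Lemma 3 with $b_g=\inf u$. The triples are i.i.d., and $E\log A_0>0$ for small $\delta$. Since $\log(1/m_g)\le C(1+\max_i|X_i^{(g)}|^2)$, regularity gives $E\log^+L_0<\infty$. A positive density on $\mathbb R^k$ is arbitrarily small on sets of positive probability, so $A_0$ is unbounded by (7). Given the grid, $L_0=0$ with positive probability.

Lemma 3 therefore gives a growth rate of at least $\log(\beta/\beta_M)-\delta$. Let $\delta\to0$. Finally,

$$Q_M^{(g+1)}(s,d)\ge\beta\,\mathcal P^{(g)}1(s,d)\,\min_iY_i^{(g)}, \tag{9}$$

and $\mathcal P^{(g)}1(s,d)$ has a fixed law on $(0,\infty)$. This proves the last claim. $\square$

We now connect $\beta_M$ to the tail criterion.

**Theorem 3:** Let $q$ be regular.

(a) If $N(t)\to0$, then $\beta_M\to1$. Otherwise $\liminf_M\beta_M<1$.

(b) $\inf_M\beta_M>0$ if and only if $N$ is bounded. If $N(t)\to\infty$, then $\beta_M\to0$.

(c) The conclusion of Theorem 1(b) holds for every problem of Section 2 on $\mathbb R^k$ if and only if $N(t)\to0$.

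**Proof:** Taking $a=0$ shows that $T_M$ is at least an average of $M$ i.i.d. nonnegative variables with mean one. Hence $\Pr\{T_M<1-\delta\}$ is exponentially small in $M$ for each $\delta>0$. With the first inequality in (7), this gives $E\log^-T_M\to0$.

For the problem with $F(s,d)=d$, we have $\log^+T_M=\log(1+\varepsilon(1))\le\varepsilon(1)^{1/2}$. By Lemma 1(c), $E\log^+T_M$ is bounded if $N$ is bounded, and tends to zero if $N(t)\to0$.

In the other direction, (2) and (7) give

$$\Pr\{T_M>hy\}\ge\Pr\{\max_iW_i>y\}\ge1-e^{-N(My)/y}. \tag{10}$$

If $N(t)\to\infty$, this shows that $T_M\to\infty$ in probability, so $\beta_M\to0$.

More generally, take $t_j\to\infty$ with $N(t_j)\to\bar N=\limsup_{t\to\infty}N(t)$, and put $M_j=\lfloor t_j/y\rfloor$. Since $N(t)/t$ is nonincreasing, $N(M_jy)\ge(1-o(1))N(t_j)$. Therefore

$$\limsup_ME\log^+T_M\ge\big(1-e^{-\bar N/y}\big)\log(hy)\qquad\text{for every }y>1/h.$$

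The left side is thus positive if $\bar N>0$ and infinite if $\bar N=\infty$. This proves (a) and (b).

Sufficiency in (c) is Theorem 1. If $N(t)\not\to0$, take a fully controlled problem with $\liminf\beta_M<\beta<1$. By Theorem 2 it explodes for infinitely many $M$ and for every $\lambda$. $\square$

Two modifications of the weights are natural.

*Normalization* prevents explosion, but does not make the maximized estimate consistent. Take $F(s,d)=d$ and send $d$ to infinity along the first axis. The ratio $\mathcal Pf/\mathcal P1$ tends to the value of $f$ at the grid point with the largest first coordinate. Each of the four functions $1\pm\cos(2x_1/\sigma)$ and $1\pm\sin(2x_1/\sigma)$ has $\sup Pf=1+e^{-2}$. Yet one of them is at least $1+2^{-1/2}$ at that point, whatever $q$ is.

*Truncation* (Ionides, 2008) works for every positive $q$. Replace $W_i$ by $\min(W_i,M^{-3/4})$. Lemma 1(a) gives $E\varepsilon(f)^2\le\bar c^2h^2M^{-1/2}$. The change in $\mathcal Pf(s,d)$ has mean absolute value at most $\int p(x|s,d)1\{q(x)<M^{-1/4}\}\,dx$, which tends to zero. The proof of Theorem 1 then applies unchanged.

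## 4 Applications

Let $\gamma_0=0.577\ldots$ be Euler's constant and let $\Phi$ be the standard normal distribution function.

### 4.1 Case I: Gaussian Grids

Let $q$ be the $\mathcal N(0,\tau^2I_k)$ density. If $\tau>\sigma$, the ratio $p(\cdot|s,d)/q$ is bounded for each $(s,d)$, so the usual diagnostics show no difficulty. However, the gamma tail gives

$$N(t)\sim\frac{(2\pi\tau^2)^{k/2}}{\Gamma(k/2)}(\log t)^{k/2-1}. \tag{11}$$

**Theorem 4:** For a Gaussian grid with any $\tau>0$, as $M\to\infty$:

(a) If $k=1$, then $\beta_M\to1$. However, $\log(1/\beta_M)\ge c_1(\log M)^{-1/2}$ for some $c_1>0$ and all large $M$.

(b) If $k=2$, then

$$\beta_M\to\exp\Big\{-E\log\Big(\Phi(\zeta)+\frac{\Phi'(\zeta)}\zeta\Big)\Big\}\in(0,1),$$

where $\zeta$ is exponential with mean $\sigma^2/(\sqrt{2\pi}\,\tau^2)$. The limit is at most $e^{-\gamma_0}\sigma^2/\tau^2$.

(c) If $k\ge3$, then

$$\beta_M\sim e^{-\gamma_0}\,\Gamma(k/2)\,(\sigma/\tau)^k\,(\log M)^{1-k/2}.$$

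**Proof:** The limit in (a) follows from Theorem 3. By (10) with $y=2/h$, $E\log^+T_M$ is at least of order $(\log M)^{-1/2}$. By (7) and convexity,

$$E\log^-T_M\le C\log M\cdot E\Big|\frac1M\sum_i\frac{\varphi(X_i)}{q(X_i)}-1\Big|.$$

The summands have a finite moment of some order $r\in(1,2]$. For independent centered variables, $E|\sum\xi_i|^r\le2\sum E|\xi_i|^r$ (von Bahr and Esseen, 1965). The last expectation is therefore $O(M^{1/r-1})$, which proves (a).

Now let $k\ge2$ and write $n=N(M)$ and $W_*=\max_iW_i$. By (2) and (11), $\Pr\{W_*\le yn\}\to e^{-1/y}$. So $n/W_*$ converges in law to a standard exponential variable $\mathcal E$. Define

$$\Psi(\theta)=\max_z\big\{\Phi(z)+\theta e^{-z^2/2}\big\},\qquad\theta>0.$$

The maximum is attained at $z=1/(\sqrt{2\pi}\,\theta)$ and equals $\Phi(z)+\Phi'(z)/z>1$. Also, $\Psi$ is increasing and $\theta\le\Psi(\theta)\le1+\theta$. We claim that

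$$T_M=\Psi(hW_*)+o_P(n). \tag{12}$$

Let $r_M\sim\tau\sqrt{2\log M}$ be the radius at which $Mq=1$. A point of weight $W$ has squared norm $r_M^2+2\tau^2\log W$. Fix $\eta\in(0,1)$, and call a point light if $W\le\eta n$ and heavy otherwise.

The light points are those in a ball of radius $r_M+o(1)$. Their mean contribution at $a$ is the probability that $a+\xi$ lies in this ball, where $\xi\sim\varphi$. Uniformly in $a$, this is

$$\Phi\big((r_M-|a|)/\sigma\big)+o(1).$$

For $|a|\le r_M/2$ both expressions tend to one. For larger $|a|$, use $|a+\xi|=|a|+\xi\cdot a/|a|+o_P(1)$. By Lemma 1(a) and (4), the largest deviation of the light contribution from its mean has second moment at most $C\eta n^2$.

The expected number of heavy points tends to $1/\eta$. Their weights are $O_P(n)$ and their norms are $r_M+o_P(1)$. Their directions are independent and uniform, so their mutual distances tend to infinity in probability. Uniformly in $a$, all heavy points other than the nearest one therefore contribute $o_P(n)$.

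For fixed $|a|$, the contribution of a heavy point $X_i$ is largest on the ray through $X_i$. Put $z=(r_M-|a|)/\sigma$. Adding the mean light contribution and maximizing along the ray gives $\Psi(hW_i)+o_P(n)$. If there is no heavy point, the maximum is $1+o(1)$, which is within $h\eta n+o(1)$ of $\Psi(hW_*)$. Letting $M\to\infty$ and then $\eta\to0$ proves (12).

We next check that $\log(T_M/n)$ is uniformly integrable. For $y\ge1$ and large $M$, (3) and (11) give

$$\Pr\{T_M>1+yn\}\le C(1+\log y)^{k/2}/y.$$

For $1\le y\le\sqrt M$, (10) and (11) give $\Pr\{T_M\le hn/y\}\le e^{-y/C}$. By (7), the rest of the lower tail contributes $O(e^{-\sqrt M/C}\log M)$.

For $k=2$ we have $hn\to\tau^2/\sigma^2$, so $E\log T_M\to E\log\Psi(\tau^2/(\sigma^2\mathcal E))$. This is the limit in (b). Its upper bound follows from $\Psi(\theta)\ge\theta$ and $E\log(1/\mathcal E)=\gamma_0$.

For $k\ge3$ we have $n\to\infty$, so $T_M/(hn)$ converges in law to $1/\mathcal E$. Hence $E\log T_M=\log(hn)+\gamma_0+o(1)$, and (11) gives (c). $\square$

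### 4.2 Case II: Stochastic Investment Problem

Consider the risky-asset problem of Polson and Sorensen (2011, Section 4.1) with a constant wage $l>0$. An agent with wealth $w\in(0,K]$ saves $d\in(0,w+l]$ and receives utility

$$u(w,d)=\frac{(w+l-d)^{1-\gamma}}{1-\gamma},\qquad0\le\gamma<1.$$

Next period's wealth is $d\exp(R_e)$ with $R_e\sim\mathcal N(\mu_e,\sigma^2)$, conditioned not to exceed $K$. The reference measure for saving is uniform, and grid wealth is uniform on $(0,K]$.

The ratio $p/q$ is unchanged by passing to $x=\log w$. In that coordinate the problem has the form of Section 2, with $F=\log d+\mu_e$ and $h=1/(\sigma\sqrt{2\pi})$. The grid has

$$q(x)=e^x/K,\qquad W_i=\frac K{Mw_i},\qquad N(t)=\min(t,1).$$

So the criterion fails, although $p(\cdot|w,d)/q$ is bounded for every $(w,d)$. Put

$$\kappa=\log\frac{\beta e^{\gamma_0}}{\sigma\sqrt{2\pi}}.$$

**Theorem 5:** In this problem, fix $\lambda>0$ and a feasible pair $(w,d)$.

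(a) If $0<\kappa'<\kappa$, there is $M_0$, not depending on $\lambda$, such that for $M\ge M_0$, almost surely $Q_M^{(g)}(w,d)\ge e^{\kappa'g}$ for all large $g$.

(b) If $0<\kappa'<\kappa$ and $g_M/\log M\to\infty$, then $\Pr\{Q_M^{(g_M)}(w,d)\ge e^{\kappa'g_M}\}\to1$.

(c) If $B'>B$ and $g_M/\log M\to0$, then $\Pr\{\max_{g\le g_M}Q_M^{(g)}(w,d)\le B'\}\to1$.

**Proof of (a):** List each grid in increasing order of wealth. The variables $U_i^{(g)}$ remain i.i.d. and independent of the grids. Let $Z_g=Y_1^{(g)}$ be the value at the poorest point.

Fix $\delta>0$. Suppressing the iteration index, put

$$d_*=\min(w_1e^{-\mu_e},l),\qquad\Delta=\log^+(w_1e^{-\mu_e}/l).$$

Savings in $[e^{-\delta}d_*,d_*]$ are feasible in every state and have reference measure at least $m_g=(1-e^{-\delta})d_*/(K+l)$. For these savings, the term $i=1$ in (1) gives $Q_M^{(g+1)}\ge A_gZ_g$, where

$$A_g=\beta hW_1\exp\{-(\Delta+\delta)^2/2\sigma^2\}.$$

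Thus (8) holds with these $A_g$, $m_g$ and $Z_g$.

In every state, half of the decisions have utility at least $u_0=(l/2)^{1-\gamma}/(1-\gamma)$. Lemma 2 therefore gives $Z_{g+1}\ge b_g$, where $b_g=u_01\{U_1^{(g+1)}\ge2/3\}$.

The variable $\log(K/w_1)$ is the maximum of $M$ standard exponentials. Its mean is $\sum_{j\le M}1/j>\log M+\gamma_0$ and its variance is below $\pi^2/6$. Hence

$$E\log A_0>\kappa-E(\Delta+\delta)^2/2\sigma^2,\qquad EL_0=O(\log M). \tag{13}$$

Here $\Delta$ is bounded uniformly in $M$, and $\Pr\{\Delta>0\}=(1-le^{\mu_e}/K)_+^M\to0$. Choose $\kappa'<\kappa_1<\kappa_2<\kappa$. For small $\delta$ and $M\ge M_0$ we have $E\log A_0\ge\kappa_2$.

The remaining hypotheses of Lemma 3 hold because $W_1$ is unbounded and, given the grid, $L_0=0$ with positive probability. By (8), $\min_iY_i^{(g)}$ therefore grows at exponential rate at least $\kappa_2$. The variables $\log^-\mathcal P^{(g)}1(w,d)$ are i.i.d. and integrable, since $\log w$ has a second moment under the uniform law. They are thus $o(g)$, and (9) proves (a).

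**Proof of (b):** A random walk with drift $-\alpha<0$ and step variance $v$ has expected supremum at most $v/(2\alpha)$ (Kingman, 1962). Hence

$$J_t=\sup_{j\ge0}\Big(\kappa_1j-\sum_{i=t}^{t+j-1}\log A_i\Big)$$

is $O_P(1)$, uniformly in $M\ge M_0$. By (13),

$$R_t\le e^{J_t}\sum_{j\ge t}L_je^{-\kappa_1(j-t+1)}=O_P(\log M).$$

Choose $y_M\le M$ with $y_M/\log M\to\infty$ and $y_M/g_M\to0$. Let $t\ge1$ be the first iteration at which $U_1^{(t)}\ge2/3$ and $y_M<W_1^{(t)}\le2y_M$. These events are independent across iterations, and each has probability asymptotic to $1/(6y_M)$. So $t=o_P(g_M)$.

At this time $b_{t-1}=u_0$, $A_t\ge y_M/C$ and $m_t\ge M^{-2}/C$. Later grids and uniform variables keep their original law, because $t$ is a stopping time. Thus $L_t$ and $R_{t+1}$ are $O_P(\log M)$, and $R_t=(L_t+R_{t+1})/A_t\to0$ in probability.

By (5) and (8), with probability tending to one,

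$$\min_iY_i^{(g+1)}\ge\tfrac12u_0\,e^{-J_{t+1}}e^{\kappa_1(g-t)}\qquad\text{for all }g\ge t.$$

Take $g=g_M-2$. Since $\mathcal P1(w,d)\to1$ in probability and $\kappa_1>\kappa'$, inequality (9) proves (b).

**Proof of (c):** Choose $\eta>0$ with $\bar u+\beta B'(1+\eta)+\eta\le B'$, and put $H=(\log M)/(4\lambda)$. Call an iterate *tame* if it is at most $H$ everywhere and at most $B'$ at savings of $M^{-1/2}$ or more. The initial iterate is tame.

Suppose $Q_M^{(g)}$ is tame. In any state, the sampled saving is below $M^{-1/2}$ with probability at most

$$\rho=e^{\lambda H}M^{-1/2}/l=M^{-1/4}/l.$$

Hence $Y_i^{(g)}>B'$ implies $U_i^{(g)}\ge1-\rho$. Let $\mathcal P_\rho$ be the operator that retains only the points with $U_i^{(g)}\ge1-\rho$. Then

$$Q_M^{(g+1)}\le\bar u+\beta B'\,\mathcal P1+H\,\mathcal P_\rho1.$$

This iterate is tame unless one of three events occurs.

1. $\|\mathcal P1\|>(H-\bar u-\eta)/B'$. By (3), this has probability $O(1/\log M)$.
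2. $\|\mathcal P_\rho1\|>\eta/H$. By the thinned form of (3), this has probability $O(\rho H)$.
3. $\mathcal P1>1+\eta$ at some saving of $M^{-1/2}$ or more.

For the third event, first take the points with $W_i\le M^{-1/4}$. By Lemma 1(a) and (4), their contribution exceeds $1+\eta/2$ somewhere with probability $O(M^{-1/4})$.

The other points have wealth below $KM^{-3/4}$. In the logarithmic coordinate they lie at distance at least $\frac14\log M-O(1)$ from $F$. Except with probability $1/M$, every weight is at most $M$. These points then contribute at most $CM^2e^{-(\log M)^2/C}$, which tends to zero.

Tameness is therefore lost with probability $O(1/\log M)$ per iteration. A union bound proves (c). $\square$

Polson and Sorensen use $\beta=0.8$, $\sigma=0.1$, $M=500$, $l=1$ and a positive $\mu_e$, so that $e^\kappa=5.68\ldots$. Take $K=10$, the wealth bound in their two-asset case. Then

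$$E\Delta^2/2\sigma^2\le0.9^{500}(\log10)^2/0.02<10^{-20}.$$

By (13), the proof of (a) applies at $M=500$ with $e^{\kappa'}=5.6$. The theorem concerns continuous saving. It says nothing against computations on a finite decision grid, such as those they report for two assets.

If grid wealth is instead log-normal, conditioned on $(0,K]$, then $N(t)\to0$ and Theorem 1 gives convergence. Truncating the weights gives convergence with the uniform grid.

## 5 Conclusion

We have characterized the regular grid densities for which annealed Monte Carlo iteration solves every dynamic program on $\mathbb R^k$ with bounded nonnegative utility and additive Gaussian shocks. The expected number of heavy grid points must vanish. In fully controlled problems the threshold for explosion is $\exp(-E\log T_M)$ at every temperature, and a larger grid can lower it. In the investment problem above, the uniform grid keeps the iterates in range for only order $\log M$ steps.

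Two questions remain. First, our explosion results use the agent's ability to aim at the tail of the grid. If each decision moves the state only a bounded distance, a weaker condition on $q$ may suffice. Second, we have not treated the residual form of the iteration, or grid densities that adapt to the current $Q$-values.
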